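# Self-Timed Clock Skew and Offset Estimation in Wireless Sensor Networks: One Slow Clock Can Make Belief Propagation Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract**—Belief propagation (BP) lets the nodes of a sensor network estimate their clock skews and offsets without a fusion center. Until it has converged, the nodes must time their updates by the very clocks being estimated. In this paper, we ask whether this self-timing is harmless. Each link is summarized by the first two moments of the instants at which its time stamps are taken. If these points lie on a line, BP converges at low noise on every network. We show that for any three points not on a line and any rate $\alpha\in(0,1)$, there is a network on which synchronous BP converges to the centralized estimate, while a single node running at rate $\alpha$ makes BP diverge. No packet is lost or delayed, and $\alpha$ may be arbitrarily close to one. This disproves the published convergence theorem for asynchronous skew and offset estimation, and identifies the time-stamp timetables for which it holds at low noise.

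**Index Terms**—Clock synchronization, Gaussian belief propagation, self-timed algorithm, convergence analysis.

## I. Introduction

Data fusion, duty cycling and tracking in wireless sensor networks all need a common time scale. Every oscillator has its own skew and offset, so these parameters must be estimated from time stamps exchanged between neighbors.

Fully distributed estimators fall into two main families, based on consensus [1] and on belief propagation (BP) [2]–[4]. Leng and Wu [2] proved that BP converges when only offsets are unknown, and scalar problems of this kind tolerate total asynchrony [5]. Du and Wu [3] extended the algorithm to skews and offsets together. Their Theorem 2 states that it converges on every topology under every totally asynchronous schedule. Later work on vector Gaussian BP proves convergence of the covariances and gives spectral or local tests for the means of a given model [6]–[8]; see also [9]. These tests do not decide the claim of [3].

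One source of asynchrony is special to this application. A node that updates once per period of its own clock updates at a rate equal to its unknown skew. Can the skew destabilize the algorithm that estimates it? Classical counterexamples for asynchronous iterations [10], [11] do not answer this, because they choose the delays adversarially. Small frequency mismatches are known to affect the stability of general linear systems [12]. Here, however, all weights come from positive definite information matrices on bidirectional links, and these matrices may be almost equal. To our knowledge, the question has not been studied.

This work makes the following contributions:

1) For every rate $\alpha\in(0,1)$, one slow node can cause divergence on a network where synchronous BP converges (Theorem 2). The result concerns the actual algorithm, with noisy time stamps and non-informative initial messages.
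2) The timetables that allow this are characterized exactly (Corollary 1). The convergent half is a routine reduction to the scalar theory; the divergent half is new.
3) For the remaining timetables, a sufficient condition is given whose penalty is of second order in the misalignment of the exchanges (Theorem 1b).

Section II presents the model and Section III the algorithm. Section IV contains the convergence analysis, Section V gives examples, and Section VI concludes.

*Notations*: $X\succ Y$ and $X\succeq Y$ mean that $X-Y$ is positive definite and positive semi-definite. The spectral radius is $\rho(\cdot)$, the Kronecker product is $\otimes$, and $\operatorname{frac}(x)=x-\lfloor x\rfloor$.

## II. System Model

We use the model of [3]. The network is a finite connected graph, and $\mathcal I(j)$ is the set of neighbors of node $j$. Node $i$ has the clock
$$c_i(t)=\alpha_it+\theta_i,\qquad \alpha_i>0 .$$
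Node 1 is the reference, with $c_1(t)=t$. The other nodes have non-informative priors.

Each link $e=\{i,j\}$ performs $N\ge2$ rounds of two-way time-stamp exchange, with prescribed starting and turnaround times. The two transmissions of round $n$ share a fixed delay. They also have independent zero-mean Gaussian delays $w_{j,n}$ and $w_{i,n}$, with standard deviations $\varepsilon\sigma_j$ and $\varepsilon\sigma_i$. Put $\sigma_e^2=\sigma_i^2+\sigma_j^2$. The normalized delays $w/\varepsilon$ are held fixed as the noise level $\varepsilon$ varies.

Let $t_{ij,n}$ be the midpoint of the two instants stamped by node $i$ in round $n$. Then $2(t_{ji,n}-t_{ij,n})=w_{j,n}-w_{i,n}$, and both midpoints tend to the same nominal instant as $\varepsilon\to0$. The mean $\bar t_e$ and variance $v_e>0$ of the $N$ nominal instants form the *window* of the link.

A candidate value $\beta_i$ for $[1/\alpha_i,\ \theta_i/\alpha_i]^T$ defines a corrected clock, which we write as
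$$\beta_i(1)\,c_i(t)-\beta_i(2)=t+\varepsilon\,[t,\ 1]\,x_i .$$
The scaled error $x_i\in\mathbb R^2$ is an invertible affine function of $\beta_i$, and $x_1=0$. BP commutes with such changes of variables. In terms of the $x_i$, the link factor of [3] is proportional to
$$\exp\big(-\tfrac12\|G_{ij}x_i-G_{ji}x_j-r_{ji}\|^2\big).\tag{1}$$
Here $G_{ij}$ has rows $(2/\sigma_e)[t_{ij,n},\ 1]$, and $r_{ji}=-r_{ij}$ has entries $(w_{j,n}-w_{i,n})/(\varepsilon\sigma_e)$. The collection $r$ of these vectors, one per link, is standard Gaussian and does not depend on $\varepsilon$. The *centralized estimate* maximizes the product of the factors (1).

Expression (1) also makes sense at $\varepsilon=0$. There $G_{ij}=G_{ji}=G_e$, and the link has the information matrix
$$W_e=G_e^TG_e=\frac{4N}{\sigma_e^2}\begin{bmatrix}\bar t_e^{\,2}+v_e&\bar t_e\\ \bar t_e&1\end{bmatrix}\succ0 .\tag{2}$$
A set of windows is *collinear* if the points $(\bar t_e,\ \bar t_e^{\,2}+v_e)$ lie on a line. Equivalently, the matrices (2) span a space of dimension at most two.

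A statement holds *at low noise* if, for almost every value of the normalized delays, it holds for all sufficiently small $\varepsilon>0$. Its probability then tends to one as $\varepsilon\to0$.

## III. Self-Timed Distributed Estimation

### A. BP Messages

The message from $j$ to $i\ne1$ is $\exp(-\frac12x_i^T\Lambda_{j\to i}x_i+h_{j\to i}^Tx_i)$. To compute it, node $j$ forms
$$S=\sum_{k\in\mathcal I(j)\setminus i}\Lambda_{k\to j},\qquad g=\sum_{k\in\mathcal I(j)\setminus i}h_{k\to j}.\tag{3}$$
With $M=G_{ji}(G_{ji}^TG_{ji}+S)^{-1}$, or $M=0$ if $j=1$, it sends
$$\Lambda_{j\to i}=G_{ij}^T(I-MG_{ji}^T)G_{ij},\qquad h_{j\to i}=G_{ij}^T\big[Mg+(I-MG_{ji}^T)r_{ji}\big].\tag{4}$$
These are the updates of [3] in information form, extended by continuity to singular $S$. All messages start from zero. The estimate at node $i$ is $\hat x_i=(\sum_j\Lambda_{j\to i})^{-1}\sum_jh_{j\to i}$. At a fixed point of Gaussian BP, these estimates equal the centralized estimate [13].

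At $\varepsilon=0$, zero inputs give a zero message, and for $S\succ0$,
$$\Lambda_{j\to i}^{-1}=W_e^{-1}+S^{-1},\qquad \Lambda_{j\to i}^{-1}h_{j\to i}=S^{-1}g+W_e^{-1}G_e^Tr_{ji}.\tag{5}$$
Thus the $W_e$ combine like conductances. A path of $d$ links with matrix $W$ has conductance $W/d$.

### B. Self-Timed Message Update

Time is divided into slots of unit length. Node $j$ updates in the slots of a set $\mathcal L_j$, and its previous messages remain in force in the other slots. A schedule is *totally asynchronous* if every $\mathcal L_j$ is infinite and the time indices of the messages in use tend to infinity [11].

In the *self-timed* schedule, a node updates whenever its own clock passes an integer:
$$\mathcal L_j=\{l\ge1:\ \lfloor c_j(l)\rfloor>\lfloor c_j(l-1)\rfloor\}.\tag{6}$$
Every update in slot $l$ uses the messages in force at the end of slot $l-1$, so nothing is lost or delayed. A node with $\alpha_j\ge1$ updates in every slot. If all nodes do so, the schedule is *synchronous*.

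## IV. Self-Timed BP Convergence Analysis

### A. Sufficient Conditions

Call $j\to i$ *idle* if deleting the link leaves $j$ in a tree that does not contain node 1. Idle messages become constant after finitely many updates. They are continuous in $\varepsilon$ and vanish at $\varepsilon=0$. Every other directed link is the last step of a non-backtracking walk from node 1, and is called *live*.

**Lemma 1.** The message precisions $\Lambda^{(l)}(\varepsilon)$ have the following properties.

Property i): Under every totally asynchronous schedule they converge to the same limit $\Lambda^*(\varepsilon)$.

Property ii): $\Lambda^*(\varepsilon)\to\Lambda^*(0)$ as $\varepsilon\to0$, and $\Lambda^*(0)\succ0$ on live links.

Property iii): Under a fixed self-timed schedule, $\Lambda^{(l)}(\varepsilon)\to\Lambda^{(l)}(0)$ uniformly in $l$.

*Proof*: Property i) is the monotonicity argument of [3]. The map $\mathbb F_\varepsilon$ that updates all precisions by (4) is continuous, bounded and order preserving. Hence $\mathbb F_\varepsilon^k(0)$ increases to the least fixed point $\Lambda^*(\varepsilon)$. An asynchronous trajectory stays below this point and eventually dominates each $\mathbb F_\varepsilon^k(0)$.

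Positivity on live links follows from (5). The bound $\Lambda^*(\varepsilon)\succeq\mathbb F^k_\varepsilon(0)$ gives lower semicontinuity. For $c>1$, (5) gives $\mathbb F_0(c\Lambda^*(0))\prec c\Lambda^*(0)$ on live links. Consider the array equal to $c\Lambda^*(0)$ on live links and to $\Lambda^*(\varepsilon)$ on idle links. For small $\varepsilon$, the map $\mathbb F_\varepsilon$ does not increase this array, so the array dominates $\Lambda^*(\varepsilon)$. This proves ii).

Under (6), $\Lambda^{(l)}$ is nondecreasing in $l$ by induction. For $l\ge l_0$ it lies between $\Lambda^{(l_0)}(\varepsilon)$ and $\Lambda^*(\varepsilon)$. Property iii) now follows from ii) and continuity at each fixed $l$. ∎

On live links, the means $\gamma_e=\Lambda_e^{-1}h_e$ eventually obey an affine recursion. At $\varepsilon=0$, its limiting linear part is
$$(Q\gamma)_{j\to i}=\Big(\sum_{k\in\mathcal I(j)\setminus i}\Lambda^*_{k\to j}\Big)^{-1}\sum_{k\in\mathcal I(j)\setminus i}\Lambda^*_{k\to j}\gamma_{k\to j}\quad(j\ne1),\qquad (Q\gamma)_{1\to i}=0.\tag{7}$$

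**Theorem 1.** At low noise, BP converges to the centralized estimate under every totally asynchronous schedule if either of the following holds.

a) The windows of the network are collinear.

b) There are $V\succ0$, $\kappa\ge1$ and scalars $\omega_e>0$ with $\omega_eV\preceq W_e\preceq\kappa\omega_eV$ on every link, and
$$\frac{(1+\kappa)^2}{4\kappa}\,\rho(Q_0)<1,$$
where $Q_0$ is the matrix (7) of the scalar problem with weights $\omega_e$.

*Proof*: It suffices to show that $Q$ is a contraction in a norm of the form $\max_e\|\gamma_e\|_e$. Indeed, by Lemma 1, the limiting recursion for small $\varepsilon$ is then a contraction with some modulus $c<1$. Measure errors from its fixed point. Each update has error at most $c+o(1)$ times the largest error it uses, plus $o(1)$. The errors are therefore bounded, and their upper limit is at most $c$ times itself. Hence the messages converge to a fixed point.

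a) Two positive definite matrices are simultaneously diagonalizable by congruence. A common change of variables therefore makes every $W_e$ diagonal, as is assumed for related estimators in [14]. Then $Q$ splits into two nonnegative matrices. Their rows sum to one, except for the zero rows of links leaving node 1, and a zero row is reachable from every row. Both matrices have spectral radius below one, so both are contractions in weighted maximum norms [11].

b) Change variables so that $V=I$, and put $c_\kappa=(1+\kappa)^2/4\kappa$. Let $\lambda_f$ be the limiting scalar precisions. Monotonicity and homogeneity of (5) give $I\preceq U_f\preceq\kappa I$ for $U_f=\Lambda_f^*/\lambda_f$. For a nonzero row $e$, write $p_f=[Q_0]_{ef}$ and $\bar U=\sum_fp_fU_f$. Then $(Q\gamma)_e=\bar U^{-1}\sum_fp_fU_f\gamma_f$, and
$$\sum_fp_fU_f^2\preceq(1+\kappa)\bar U-\kappa I\preceq c_\kappa\bar U^2,$$
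which is a matrix Kantorovich inequality [15]. The Cauchy–Schwarz inequality yields
$$\|(Q\gamma)_e\|^2\le c_\kappa\sum_fp_f\|\gamma_f\|^2 .$$
With $\psi=(I-c_\kappa Q_0)^{-1}\mathbf 1>0$, the map $Q$ is thus a contraction in the norm $\max_e\|\gamma_e\|/\sqrt{\psi_e}$. ∎

### B. Divergence Caused by One Slow Clock

Fix three non-collinear windows and take all $\sigma_i$ equal. After a common change of variables, their matrices (2) are $I$, $X$ and $Y$. These are linearly independent, so $XY\ne YX$.

The construction has three ingredients. Many identical loops let the slow node $o$ circulate several interleaved estimates. A tree attached to $o$ contains one route whose conductance has a negative eigenvalue. The lengths are chosen so that the slow clock makes this route, and no other, connect different interleaved estimates.

We begin with the tree. Given integers $m\ge2$ and $b,K,L\ge1$, take nodes $v_1,\dots,v_m$ and the following internally disjoint paths:

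- from each $v_i$ to $o$, an *ordinary leg* of $K$ links with matrix $I$;
- from $v_i$ to $v_{i+1}$, for $i<m$, a path of $bK$ links with matrix $X$;
- from $v_1$ to $o$ and from $v_m$ to $o$, two *end legs* of $bK+L$ links, with matrices $X$ and $Y$ respectively.

This is a tree when the ends of the legs at $o$ are regarded as distinct leaves. Put $B=(m+1)b$. The route between distinct leaves $e$ and $f$ has length $d_{ef}=aK+cL$, where $a\le B$ and $c$ counts the end legs used. The route between the two end leaves has length $D=BK+2L$.

Let $\Gamma_e$ be the conductance of leg $e$, attached at $v_{i(e)}$. Let $H$ be the block Laplacian on $v_1,\dots,v_m$ with all leaves grounded. Take $\varepsilon=0$ and $r=0$, and pin each leaf $f\ne e$ at a value $u_f$. BP performs exact elimination on a tree, so the message arriving at $e$ has
$$h_e=\sum_{f\ne e}C_{ef}u_f,\qquad C_{ef}=\Gamma_e[H^{-1}]_{i(e)i(f)}\Gamma_f=C_{fe}^T .\tag{8}$$
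Let $Z=C_{ef}+C_{fe}$, where $e$ and $f$ are the two end leaves.

**Lemma 2.** There are $m$ and $b$ such that $Z$ has a negative eigenvalue for all $K$ and $L$.

*Proof*: We use the classical fact that a symmetrized product of positive definite matrices can be indefinite [16]. In an orthonormal eigenbasis, $X=\operatorname{diag}(\xi_1,\xi_2)$ with $\xi_1>\xi_2>0$, and $Y_{12}\ne0$. Hence, for large $m$,
$$\det(X^mY+YX^m)=4\xi_1^m\xi_2^mY_{11}Y_{22}-(\xi_1^m+\xi_2^m)^2Y_{12}^2<0 .$$
Fix such an $m$. We have $KH=I+b^{-1}H'$, where $H'$ is block tridiagonal, has off-diagonal blocks $-X$, and is bounded independently of $b,K,L$. The Neumann series gives
$$[H^{-1}]_{1m}=Kb^{1-m}\big(X^{m-1}+O(1/b)\big).$$
By (8), $Z$ is a positive multiple of $X^mY+YX^m+O(1/b)$. Take $b$ large. ∎

Fix these $m$ and $b$, and let $o$ have skew $\alpha\in(0,1)$. Put $\nu(l)=\lfloor\alpha l+\theta_o\rfloor$. Node $o$ makes its update number $k$, called *tick* $k$, in slot $l_k=\lceil(k-\theta_o)/\alpha\rceil$. Suppose all other nodes update in every slot. Then a route of $d$ links returns to $o$, for use at tick $k$, what $o$ sent at tick $\nu(l_k-d)$.

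**Lemma 3.** There are integers $L\ge3$ and $P\ge2$, a positive multiple $K$ of $L$, and a number $\bar\chi>0$ with the following properties for all $\theta_o$ and $k$.

Property iv): $P=\lceil\alpha L\rceil$ and $\nu(l_k-L)=k-P$.

Property v): $\nu(l_k-aK-cL)\equiv k\pmod P$ for $0\le a\le B$ and $c\in\{0,1\}$.

Property vi): $\nu(l_k-D)\equiv k+\chi_k\pmod P$, where $\chi_k\in\{0,1\}$ and $n^{-1}\sum_{i=0}^{n-1}\chi_{k+iP}\to\bar\chi$ uniformly in $k$ and $\theta_o$.

*Proof*: Write $s=P-\alpha L$ and $s_0=(-\alpha K)\bmod P$. We first arrange that
$$\frac{1-\alpha}{2}<s\le s+Bs_0\le1-\alpha .\tag{9}$$
If $\alpha=p_1/p_2$ in lowest terms, take $L=p_2+1$, $P=p_1+1$ and $K=p_2PL$. Then $s=1-\alpha$ and $s_0=0$. If $\alpha$ is irrational, density of its multiples gives a large $L$ with $(1-\alpha)/2<\lceil\alpha L\rceil-\alpha L<1-\alpha$. With $P=\lceil\alpha L\rceil$, density also gives a multiple $K$ of $L$ for which $s_0$ is as small as needed.

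The phase of tick $k$ is
$$\phi_k=\alpha l_k+\theta_o-k=\alpha\operatorname{frac}\big((\theta_o-k)/\alpha\big)\in[0,\alpha).$$
Since $\nu(l_k-d)=k+\lfloor\phi_k-\alpha d\rfloor$, we have
$$\nu(l_k-aK-cL)\equiv k+\lfloor\phi_k+as_0+cs\rfloor\pmod P .$$
For $c\le1$ the last floor is zero by (9), which gives iv) and v).

For $a=B$ and $c=2$ the floor is zero or one. It is one exactly when $\phi_k$ lies in
$$[\,1-2s-Bs_0,\ \alpha)\cap[0,\alpha).$$
By (9) this interval has positive length, which we denote by $\alpha\bar\chi$. For irrational $\alpha$, the phases $\phi_{k+iP}$ are equidistributed in $[0,\alpha)$, uniformly in the starting point, by Weyl's theorem. For rational $\alpha$, they cycle through $p_1$ points spaced $1/p_2$ apart, because $\gcd(Pp_2,p_1)=1$. In that case the length of the interval is a multiple of $1/p_2$. Both cases give vi). ∎

The network $\mathcal N_q$ consists of the tree above, $q$ loops of length $L$ through $o$, and $2L+2$ paths from node 1 to $o$. One of these paths has length $J$, and the others have lengths $2J,2J+1,\dots,2J+2L$. All added links have matrix $I$, and all added paths and loops are internally disjoint.

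The paths from node 1 have total conductance $\eta I$, with $0<\eta\le(2L+2)/J$. Let $-\lambda<0$ be an eigenvalue of $Z$. We fix $J\ge3L+D/\alpha$ so large that
$$\eta<\bar\chi\lambda\big(1-\cos(2\pi/P)\big).\tag{10}$$
Let $\Pi$ be the $P\times P$ cyclic shift, $(\Pi y)_i=y_{i+1}$. By (10), the matrix
$$A=\bar\chi(\Pi-I)\otimes Z-\eta I$$
has an eigenvalue with positive real part. Only $q$ remains free, and we put $\zeta=L/(2q)$.

Call the links at $o$ *ports*. At tick $k$, node $o$ forms the sums $S_e,g_e$ of (3) for each port $e$. Put $u_e(k)=S_e^{-1}g_e$, and let $y_k$ be the average of $u_e(k)$ over the $2q$ loop ports. The *state* $z_k$ lists the vectors $u_e(k-j)$, $0\le j<D$, for all loop and tree ports. Its norm is the largest norm of these vectors.

Every cycle passes through $o$, and no returning route is longer than $D$. For $l_k>2J$ we therefore have
$$z_k=T_kz_{k-1}+f_k,\tag{11}$$
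where $T_k$ depends only on the precisions and the matrices $G_{ij}$, and $f_k$ is linear in $r$.

Let $Rz_k=(y_{k-P+1},\dots,y_k)$. Let $E$ extend $P$ vectors to a state that is $P$-periodic in time and equal on all ports, so that $RE=I$. Both maps have norm one. Let $k_0$ be the last tick with $l_{k_0}\le2J+2L$. A *block* is a run of $P\lceil1/\zeta\rceil$ consecutive ticks after $k_0$.

**Lemma 4.** At $\varepsilon=0$, the product of the $T_k$ over a block is $Ee^AR+o(1)$ as $q\to\infty$, uniformly in the block and in $\theta_o$. For the synchronous schedule, the same holds with $P=L$ and $A=-\eta I$.

*Proof*: The implied constants below do not depend on $q$, $k$ or $\theta_o$. We first bound the precisions. The short path delivers precision $I/J$ at the end of slot $J$, and any $L$ consecutive slots contain a tick. By (5), every loop port then receives precision at least $I/(J+L)$. From slot $J+3L$ on, all messages in force from $o$ were therefore computed with $S_e^{-1}=O(\zeta)$.

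Now let $l_k>2J$. By symmetry all loop ports receive the same precision $\Lambda$, and $\Lambda=I/L+O(\zeta)$. It follows that $S_e^{-1}=\zeta I+O(\zeta^2)$ at every port.

To find $T_k$, set $r=0$. By (5), a finite $S_f$ acts as an extra series resistance $S_f^{-1}$ in leg $f$. A tree port $e$ thus receives
$$h_e=\sum_{f\ne e}C_{ef}(k)\,u_f\big(\nu(l_k-d_{ef})\big),\qquad C_{ef}(k)=C_{ef}+O(\zeta).$$
Moreover $\sum_{f\ne e}C_{ef}(k)=\Lambda_e$, because (5) preserves constant means. By property iv), a loop port $e$ with opposite end $\bar e$ receives $h_e=\Lambda u_{\bar e}(k-P)$. The loops carry all but $O(1)$ of the precision at $o$. Hence, for every loop or tree port,
$$u_e(k)=y_{k-P}+O(\zeta)\|z_{k-1}\| .\tag{12}$$
For $k>k_0$, averaging the equations $S_eu_e(k)=g_e$ over the loop ports gives the exact identity
$$S(y_k-y_{k-P})=\sum_{e\ne f}C_{ef}(k)\big[u_f(\nu(l_k-d_{ef}))-y_{k-P}\big]-\eta\,y_{k-P}.\tag{13}$$
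Here the sum is over ordered pairs of tree ports, and $S$ is the common value of $S_e$ on loop ports.

Start a block from a state of norm at most one. By (12), the state remains $O(1)$ throughout the block. Except during the first $O(1)$ ticks, (12) also shows that any two entries of the state whose tick numbers agree modulo $P$ differ by $O(\zeta)$. By properties v) and vi), only the route between the end leaves contributes to the sum in (13) at leading order. Thus
$$y_k=y_{k-P}+\zeta\big[\chi_kZ(y_{k-P+1}-y_{k-P})-\eta\,y_{k-P}\big]+O(\zeta^2).$$
The first $O(1)$ groups of $P$ ticks change $Rz$ by $O(\zeta)$ in total. Each later group multiplies $Rz$ by $I+\zeta A_i$, up to an error $O(\zeta^2)$. The matrices $A_i$ are bounded, and by property vi) their averages over $n$ consecutive groups tend to $A$ uniformly.

Divide the block into runs of $n=\lfloor\zeta^{-1/2}\rfloor$ groups and a shorter remainder. Each run acts as $I+n\zeta A+o(n\zeta)$, and the remainder acts as $I+o(1)$. The whole block therefore acts on $Rz$ as $e^A+o(1)$. By (12), the final state $z$ is within $O(\zeta)$ of $ERz$.

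Under the synchronous schedule every slot is a tick, and every route length is a multiple of $L$. The same proof applies with $P=L$ and $\chi_k=0$. ∎

We can now prove the main result.

**Theorem 2.** Let three non-collinear windows and a rate $\alpha\in(0,1)$ be given. There is a network with equal noise variances, using only these windows, and a node $o\ne1$ such that the following hold at low noise.

a) Synchronous BP converges to the centralized estimate.

b) If $\alpha_o=\alpha$ and all other skews equal one, then for any given offsets, self-timed BP produces an unbounded sequence of estimates at $o$.

*Proof*: We take $\mathcal N_q$ with $q$ large. Once $q$ and the normalized delays are fixed, property iii) shows that $T_k$ and $f_k$ tend to their values at $\varepsilon=0$, uniformly in $k$. In particular, the $f_k$ are uniformly bounded for small $\varepsilon$.

a) By Lemma 4, each block product at $\varepsilon=0$ has norm $e^{-\eta}+o(1)$. For large $q$ and then small $\varepsilon$, these norms are bounded by a constant below one. By property i), $T_k$ and $f_k$ converge as $k\to\infty$, and the limit of $T_k$ has spectral radius below one. Hence $z_k$ converges, and with it all messages. The limit is a BP fixed point.

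b) We find a region in which the state grows, and then show that the actual trajectory enters it.

Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $e^A$ for the eigenvalues of modulus greater than one and at most one. By (10), $\Pi_+\ne0$. Choose $1<\mu_-<\mu_+$ and norms $|\cdot|$ on their ranges such that $e^A$ stretches the first range by at least $\mu_+$ and the second by at most $\mu_-$. Define
$$\|z\|_+=|\Pi_+Rz|,\qquad \|z\|_-=|\Pi_-Rz|+\|z-ERz\| .$$
Their sum is equivalent to $\|z\|$, uniformly in $q$. Put $\delta=(\mu_+-\mu_-)/7$. By Lemma 4, for large $q$ and then for all small $\varepsilon\ge0$, each block maps $z$ to a state $z'$ with
$$\begin{aligned}\|z'\|_+&\ge\mu_+\|z\|_+-\delta(\|z\|_++\|z\|_-)-F,\\ \|z'\|_-&\le\mu_-\|z\|_-+\delta(\|z\|_++\|z\|_-)+F.\end{aligned}\tag{14}$$
Here $F$ bounds the effect of the $f_k$ over one block.

Observe the state after $i=0,1,2,\dots$ blocks, starting from tick $k_0$, and consider the open set
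$$\Omega_F=\{z:\ \|z\|_+>\max(\|z\|_-,\,F/\delta)\}.$$
In $\Omega_F$, (14) gives $\|z'\|_+\ge(\mu_+-3\delta)\|z\|_+$ and $\|z'\|_-\le(\mu_-+3\delta)\|z\|_+$. A trajectory that enters $\Omega_F$ therefore stays there and grows at least like $(\mu_+-3\delta)^i$. If a trajectory never enters, then $\max(\|z\|_-,F/\delta)$ grows by at most the factor $\mu_-+3\delta$ per block. In that case
$$\|z\|=O\big((\mu_-+3\delta)^i\big),\tag{15}$$
which is a strictly smaller rate.

At $\varepsilon=0$ the trajectory from zero initial messages is linear in $r$. The values of $r$ satisfying (15) thus form a subspace. We show that this subspace is proper.

Let $r$ vanish except on the last links of the $2L+1$ long paths from node 1. By (5), the path of length $2J+j$ contributes nothing to updates of $o$ before slot $2J+j+1$. From that slot on it contributes a constant vector $h$, which can be chosen freely. The sum of these vectors can therefore be prescribed in slots $2J+1,\dots,2J+2L$ and made zero afterwards. These slots contain at least $\lfloor2\alpha L\rfloor\ge P$ ticks.

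Take a fixed nonzero $a=(a_1,\dots,a_P)$ in the range of $\Pi_+$. Prescribe the sum to be $a_j/\zeta$ at tick $k_0-P+j$, and zero at earlier ticks. Since $S_e^{-1}=\zeta I+O(\zeta^2)$, (12) gives $\|z_{k_0}\|=O(1)$ and $Rz_{k_0}=a+O(\zeta)$. After $k_0$ we have $f_k=0$. One block later the state is $Ee^Aa+o(1)$, which lies in $\Omega_0$ if $q$ is large. So (15) fails for this $r$.

Fix such a $q$. For almost every $r$, (15) fails, and the trajectory at $\varepsilon=0$ enters $\Omega_F$ at some finite time. The state at that time is continuous in $\varepsilon$, and $\Omega_F$ is open. For all small $\varepsilon$, the actual trajectory therefore also enters $\Omega_F$ and grows exponentially.

Finally, the estimate formed from the messages used at tick $k$ satisfies
$$u_e(k)=\hat x_o+S_e^{-1}(\Lambda_e\hat x_o-h_e).$$
For large $q$ and small $\varepsilon$, $\|S_e^{-1}h_e\|$ is at most $\frac12\|z_{k-1}\|$ plus a constant. A bounded sequence $\hat x_o$ would thus force a bounded state. Hence $\hat x_o$ is unbounded, and so is the estimate of $\beta_o$. ∎

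Theorems 1a and 2 together give the characterization.

**Corollary 1.** Fix a set of windows and any $\alpha\in(0,1)$. The following are equivalent, with convergence understood at low noise.

1) The windows are collinear.
2) BP converges on every network using these windows, under every totally asynchronous schedule.
3) Self-timed BP converges on every network using these windows in which one non-reference node has skew $\alpha$ and all others have skew one.

Schedule (6) is totally asynchronous, so Theorem 2 of [3] is false as stated. Its proof infers a spectral radius bound from the fact that the coordinates belonging to the reference stay constant. That inference fails when the dominant eigenvectors vanish in those coordinates. The convergence of the covariances in [3] is not affected.

## V. Illustrative Examples

A timetable with at most two distinct windows is collinear. So is one in which all windows have the same center, such as a time-division frame followed by its mirror image. Both are safe on every network.

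Three distinct translates of one window are never collinear, since their points lie on a parabola. They can arise without being planned. Suppose that every initiating node follows the same timetable on its own clock. Nodes of unit skew with three different offsets then produce three translates. In $\mathcal N_q$, every link can be initiated by an interior node of its path. Any three distinct offsets, however close, and one slow clock therefore suffice for divergence.

For a numerical instance, take $v_e=1$ and centers $0$, $1$ and $-1$. Up to a common factor, the matrices (2) are $I$, $X$ and $Y$, with
$$X=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad Y=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\quad X^2Y+YX^2=\begin{bmatrix}14&2\\2&-2\end{bmatrix}.$$
So $m=2$ works in Lemma 2. For $\alpha=1/2$, Lemma 3 gives $L=3$, $P=2$ and $K=12$. The loops are triangles, and $o$ circulates two estimates. A route of length $d$ lags by $\lceil d/2\rceil$ ticks. This lag is odd only for the route between the end leaves, and that route drives the two estimates apart.

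Theorem 1b shows why the effect is easy to miss in small experiments. Suppose all windows have variance $v$, with centers within $\Delta$ of a common instant. Take $V$ to be the matrix of the central window and $\omega_e\propto\sigma_e^{-2}$. After scaling, $V^{-1}W_e$ has determinant one and trace at most $2+\Delta^2/v$. The condition becomes
$$\Big(1+\frac{\Delta^2}{2v}\Big)^2\rho(Q_0)<1,$$
where $\rho(Q_0)$ is the convergence factor of offset-only BP. Well-aligned windows can thus cause divergence only on networks where offset-only BP is already slow.

## VI. Conclusions

This paper studied BP clock synchronization when the updates are timed by the unsynchronized clocks themselves. At low noise, collinear windows guarantee convergence on every network. For any other set of windows, one node running at any rate below the nominal one can turn a convergent algorithm into a divergent one. The networks constructed here are large and have a node of high degree. It remains open whether divergence also occurs with bounded degrees, or when all nodes have independent random skews.
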